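\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=80pt, bottom=90pt, left=70pt, right=70pt]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Mn}{M${}^\natural$}
\newcommand{\hh}{\tilde{h}}

\begin{document}
\title{Tight Query Bounds for the Joint Winner Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine up to constant factors how many binary costs must be read to solve a valued constraint satisfaction problem that is promised to have the joint winner property (JWP).
Let there be $r\ge2$ variables with domain sizes $d_1\ge\dots\ge d_r\ge2$, and let $n=\sum_i d_i$.
Iwamasa, Murota, and \v{Z}ivn\'y minimize a Z-free function in $O(nr^3+nr\log n+n^2)$ time by way of an \Mn-convex completion.
We show that Z-free minimization requires $\Omega(nr)$ queries, even with randomization, and that finding a completion requires a constant fraction of the whole input.
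We attain the first bound by a deterministic algorithm that never forms the whole completion.
It makes fewer than $nr$ queries and runs in $O(nr+r^2\log r)$ time.
For the JWP without Z-freeness, the query complexity is $\Theta(nr+\sum_{i<r}d_id_{i+1})$.
\end{abstract}

\section{Introduction}
A binary {\it valued constraint satisfaction problem (VCSP)} asks for a minimizer of a sum of unary and binary cost functions.
If its $r\ge2$ variables have domain sizes $d_1\ge\dots\ge d_r\ge2$, then the input consists of $n:=\sum_i d_i$ unary costs and $N:=\sum_{i<j}d_id_j$ binary costs.
Cooper--\v{Z}ivn\'y~\cite{CZ11} proved that instances with the {\it joint winner property (JWP)} are tractable, by reducing them to {\it Z-free} instances.
They later solved Z-free instances in $O(n^2\log n\log r)$ time~\cite{CZ12}.
Iwamasa--Murota--\v{Z}ivn\'y~\cite{IMZ} identified Z-freeness with the existence of an {\it \Mn-convex completion}, and derived an $O(nr^3+nr\log n+n^2)$-time algorithm.
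Hirai--Iwamasa--Murota--\v{Z}ivn\'y~\cite{HIMZ} extended this approach to {\it quadratic M$_2$-representable} instances.
To our knowledge, all previous algorithms for these classes read all $N$ binary costs.

In this paper, we ask how far these algorithms can be improved.
We use the model mentioned in~\cite[Remark~7]{IMZ}, where costs are supplied by value oracles, and we assume that the input belongs to the stated class.
Our results hold for every choice of domain sizes:
\begin{itemize}
\item Z-free minimization has query complexity $\Theta(nr)$, with or without randomization.
The deterministic complexity lies between $(r-1)(n-2r+2)$ and $(r-1)(n-r/2)$, so the leading constant is also determined when $n/r\to\infty$.
The upper bound is achieved in $O(nr+r^2\log r)$ time.
This improves both running times above, and is optimal if $n=\Omega(r\log r)$.
\item Minimization under the JWP alone has query complexity $\Theta(nr+\sigma)$, where $\sigma:=\sum_{i=1}^{r-1}d_id_{i+1}$.
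The upper bound is achieved deterministically in $O(nr+\sigma+r^2\log r)$ time.
\item Finding an \Mn-convex completion, which is the first step of the algorithm of~\cite{IMZ}, requires $\Omega(N)$ queries.
So does minimization in the class of~\cite{HIMZ}.
\end{itemize}
When all domains have size $d$, the query complexities are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
minimizing a Z-free function & $\Theta(r^2d)$\\
minimizing a function with the JWP & $\Theta(r^2d+rd^2)$\\
minimizing a quadratic M$_2$-representable function & $\Theta(r^2d^2)$\\
completing a Z-free function & $\Theta(r^2d^2)$\\
\hline
\end{tabular}
\end{center}

Most of the work lies in showing that the first two lower bounds are attained.
The rows of the completion that belong to the current partial solution define an \Mn-convex function below the objective.
We show that this function is exact at the next partial solution.
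Moreover, although one augmentation may replace every value of the current solution, all the new rows together cost at most $n$ queries.

Several ingredients come from earlier work.
Flows on a tree of nested clusters, and the merging of values to remove Z-configurations, are due to Cooper--\v{Z}ivn\'y~\cite{CZ11}.
The use of \Mn-convexity is from~\cite{IMZ}, and the underlying completion is that of Farach--Kannan--Warnow~\cite{FKW}.
Comparing elements with representatives, or locating them on a partial tree, is standard in learning partitions and trees~\cite{RS,Hein}.
Our deterministic lower bound adapts the adversary of Liu--Mukherjee~\cite{LM} for learning a partition.

\paragraph{Notations.}
We write $[k]:=\{1,\dots,k\}$, $\mathbf{R}_+$ for the nonnegative reals, and $\overline{\mathbf{R}}_+:=\mathbf{R}_+\cup\{+\infty\}$.
Sets are identified with their characteristic vectors.
We abbreviate $X\cup\{u\}$ to $X+u$ and $X\setminus\{u\}$ to $X-u$.

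\section{Preliminaries}
\paragraph{Joint Winner Property.}
Let $U_i:=\{i\}\times[d_i]$, $U_{\le k}:=U_1\cup\dots\cup U_k$, and $U:=U_{\le r}$.
We call the sets $U_i$ the {\it parts}.
A pair of elements is {\it defined} if they lie in different parts.
An assignment is a {\it transversal}, that is, a set with exactly one element in each part.
Given unary costs $c(u)\in\mathbf{R}_+$, and binary costs $h(u,v)=h(v,u)\in\overline{\mathbf{R}}_+$ on the defined pairs, we minimize
\begin{align}\label{eq:f}
f(X):=\sum_{u\in X}c(u)+\sum_{\{u,v\}\subseteq X}h(u,v)
\end{align}
over all transversals $X$. Sums over $\{u,v\}$ range over two-element subsets.
The function $f$, given in this form, has the {\it JWP} if
\begin{align}\label{eq:JWP}
h(u,v)\ge\min\{h(u,w),h(v,w)\}
\end{align}
whenever $u,v,w$ lie in three different parts.
Equivalently, the least of the three costs occurs at least twice.
A {\it Z-configuration} consists of two elements of one part and two elements of another, such that the least of the four costs between them occurs only once.
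We call $f$ {\it Z-free} if it has the JWP and has no Z-configuration.
An element is {\it regular} if it lies in no Z-configuration.

A finite-valued $f$ is {\it quadratic M$_2$-representable} if it agrees with a Z-free function on every transversal; see~\cite[Section~1]{HIMZ}.
The given costs need not satisfy~(\ref{eq:JWP}) in this case.

\paragraph{\Mn-Convexity.}
We use \Mn-convexity~\cite{Murota} only through the next two results.
An {\it \Mn-convex completion} of $h$ is a nonnegative symmetric extension of $h$ to all pairs of distinct elements that satisfies~(\ref{eq:JWP}) for all distinct $u,v,w$.

\begin{thm}[{\cite[Lemma~2 and Theorem~5]{IMZ}}]\label{thm:IMZ}
If nonnegative coefficients $h(u,v)$ are given for all pairs and satisfy~{\rm(\ref{eq:JWP})} for all distinct $u,v,w$, then~{\rm(\ref{eq:f})} defines an \Mn-convex function on the family of all subsets.
A binary VCSP is Z-free exactly when its binary costs have an \Mn-convex completion.
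\end{thm}

\begin{thm}[{\cite[Theorem~6.26]{Murota}}]\label{thm:local}
A set $X$ minimizes a finite-valued \Mn-convex set function $g$ if and only if $g(X)$ is at most each of $g(X+u)$, $g(X-x)$, and $g(X+u-x)$, where $u\notin X$ and $x\in X$ are arbitrary.
\end{thm}

\paragraph{Query Model.}
The unary costs are given explicitly. A {\it query} returns $h(u,v)$ for one defined pair.
We count queries in the worst case.
A randomized algorithm must be correct with probability at least $2/3$ on every input in the class considered.
For running times, queries, comparisons, and arithmetic operations have unit cost.

In the upper bounds we may assume that all costs are finite.
Indeed, replacing $+\infty$ by a sufficiently large real $M$ preserves the JWP and Z-freeness, and a minimizer of the new function minimizes the old one.
Our algorithms form only integer linear combinations of costs.
They can therefore treat $M$ as a symbol and compare numbers $\alpha M+\beta$ lexicographically.

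\section{Query Complexity under Joint Winner Property}
\paragraph{Lower Bounds.}
The following theorem limits what any algorithm can achieve (the proof is in Section~\ref{sec:proofs}).

\begin{thm}\label{thm:lower}
Fix $r\ge2$ and $d_1\ge\dots\ge d_r\ge2$.
The following hold even if all given costs lie in $\{0,1,2,3\}$.
\begin{itemize}
\item[{\rm(i)}] Minimizing a Z-free function requires at least $(r-1)(n-2r+2)$ queries deterministically, and at least $(r-1)n/36$ queries with randomization.
\item[{\rm(ii)}] Minimizing a function with the JWP requires at least $\max\{(r-1)n/36,\ \sigma/8\}$ queries.
\item[{\rm(iii)}] For a Z-free function, finding the values of some \Mn-convex completion on the undefined pairs requires at least $N/6$ queries.
\item[{\rm(iv)}] Minimizing a quadratic M$_2$-representable function requires at least $N/4$ queries.
\end{itemize}
The bounds in {\rm(ii)--(iv)} apply to randomized algorithms.
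\end{thm}

\paragraph{Completion along a Partial Solution.}
By~(iii), an algorithm that matches~(i) can in general afford only a part of a completion.
We now describe the part that suffices. Let $f$ be finite-valued and have the JWP.

Consider the graph on $U$ whose edges are the defined pairs.
For $u,v\in U$, possibly equal, let $\hh(u,v)$ be the maximum, over all $u$-$v$ walks with at least one edge, of the least cost on the walk.
Then $\hh\ge h$ on defined pairs, and concatenation of walks gives
\begin{align}\label{eq:ultra}
\hh(u,v)\ge\min\{\hh(u,w),\hh(v,w)\}\qquad(u,v,w\in U).
\end{align}
In particular, $\hh(u,u)\ge\hh(u,w)$ for all $u,w$.
In the row of a regular element, the undefined entries are determined by one other row.

\begin{lem}\label{lem:row}
Let $x\in U_i$ be regular, and let $y\in U\setminus U_i$ maximize $h(x,y)$. Then
\begin{align}\label{eq:row}
\hh(x,u)=\begin{cases}h(x,u)&\text{if $u\notin U_i$},\\ \min\{h(x,y),h(u,y)\}&\text{if $u\in U_i$}.\end{cases}
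\end{align}
Moreover, $h(u,v)\ge\min\{\hh(x,u),\hh(x,v)\}$ holds for every defined pair $\{u,v\}$.
\end{lem}

For $X\subseteq U$, $u,v\in U$, and $Y\subseteq U$, define
\begin{align*}
h_X(u,v):=\max_{x\in X}\min\{\hh(x,u),\hh(x,v)\},\qquad
g_X(Y):=\sum_{u\in Y}c(u)+\sum_{\{u,v\}\subseteq Y}h_X(u,v),
\end{align*}
where $h_\emptyset:=0$.
We call $u$ and $v$ {\it twins} (with respect to $X$) if $\hh(x,u)=\hh(x,v)$ for all $x\in X$.

These data can be stored in a tree $T_X$.
Take a ray $\{(x,t)\mid 0\le t\le+\infty\}$ for each $x\in X$, and identify $(x,t)$ with $(x',t)$ when $t\le\hh(x,x')$.
By~(\ref{eq:ultra}), the result is a tree.
The point $(x,t)$ has {\it depth} $t$.
The root $o$ has depth $0$ and is at the top, and the leaf $(x,+\infty)$ is denoted by $x$.
The {\it nodes} are the root, the leaves, and the branching points; there are $O(|X|+1)$ of them.
The {\it location} of $u\in U$ is the point $a(u):=(x,\hh(x,u))$, where $x\in X$ maximizes $\hh(x,u)$.
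By~(\ref{eq:ultra}), it does not depend on the choice of $x$.
For $X=\emptyset$, we set $T_X:=\{o\}$ and $a(u):=o$.

\begin{lem}\label{lem:twin}
Let $X$ be a set of regular elements.
\begin{itemize}
\item[{\rm(a)}] For $x\in X$, the deepest common ancestor of $a(u)$ and the leaf $x$ has depth $\hh(x,u)$.
That of $a(u)$ and $a(v)$ has depth $h_X(u,v)$.
Two elements are twins if and only if their locations coincide.
\item[{\rm(b)}] The function $g_X$ is \Mn-convex on the subsets of any subset of $U$.
\item[{\rm(c)}] We have $h_X\le\hh$ on all pairs, and $h_X\le h\le\hh$ on defined pairs.
If $u$ and $v$ are not twins, or one of them is in $X$, then $h_X(u,v)=\hh(u,v)$.
\end{itemize}
\end{lem}
The proofs of Lemmas~\ref{lem:row} and~\ref{lem:twin} are in Section~\ref{sec:proofs}.

\section{Algorithm}
\paragraph{Z-Free Functions.}
The algorithm adds one variable in each of the phases $k=0,\dots,r-1$.
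Phase $k$ starts with a set $X=\{x_1,\dots,x_k\}$, where $x_i\in U_i$, together with $T_X$, the locations of all elements of $U$, and multipliers $\lambda_1,\dots,\lambda_k$.
A location is stored as a node, or as an edge and a depth.
We write $\lambda(Y):=\sum_i\lambda_i|Y\cap U_i|$.

Let $\nu(z)$ be the number of leaves at or below a point $z$ of $T_X$.
We let a move in $T_X$ cost $\nu(z)$ per unit of length upward, and $-(\nu(z)-1)$ per unit of length downward.
Thus descending the infinite edge to a leaf costs $0$.
For $z$ of finite depth, let $\delta(z,z')$ be the cost of the direct move from $z$ to $z'$.

The {\it auxiliary graph} $G_X$ has the nodes of $T_X$ and a source $s$.
We also write $x_{k+1}:=s$ and put $c(s):=0$.
There are two kinds of arcs; loops and parallel arcs are allowed.
\begin{itemize}
\item For adjacent nodes $v,w$ of $T_X$, where $v$ is not a leaf, there is a {\it tree arc} $(v,w)$ of length $\delta(v,w)$.
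\item For $i\in[k+1]$ and $u\in U_i\setminus X$, there are arcs $(x_i,w)$ {\it labeled $u$}, of length $c(u)-c(x_i)+\delta(a(u),w)$.
Here $w=a(u)$ if $a(u)$ is a node. Otherwise $w$ ranges over the two ends of the edge containing $a(u)$.
\end{itemize}
Arc lengths are denoted by $\ell$.
A potential $p$ on the nodes is {\it feasible} if every arc $e=(v,w)$ has nonnegative reduced length $\ell(e)+p(w)-p(v)$.
Multipliers and potentials are linked by
\begin{align}
&p(o)=0,\qquad p(x_i)=\lambda_i-c(x_i)\quad(i\in[k+1]),\label{eq:p1}\\
&p(v)=\min\{\delta(v,z)+p(z)\mid z\in X\cup\{o\}\}\quad\text{for the other nodes $v$}.\label{eq:p2}
\end{align}

\begin{description}
\item[Algorithm for Z-free functions:] Start with $X=\emptyset$. For $k=0,\dots,r-1$, perform the following steps.
\item[Step 1:] Set $\lambda_{k+1}:=0$. Construct $G_X$, and define $p$ by~(\ref{eq:p1}) and~(\ref{eq:p2}).
Find a shortest $s$-$o$ path $\Pi$, breaking ties in favor of fewer arcs.
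Let $\Delta(v)$ be the smaller of the reduced distances from $s$ to $v$ and from $s$ to $o$.
Replace $p(v)$ by $p(v)+\Delta(o)-\Delta(v)$ for all $v$, and update $\lambda$ so that~(\ref{eq:p1}) holds.
\item[Step 2:] Obtain $X'$ from $X$ by removing the leaves on $\Pi$ and adding the labels on $\Pi$.
Call these labels the {\it new} elements.
If $k=r-1$, output $X'$ and stop.
\item[Step 3:] For each new element $x$, let $U_i$ be its part, $W$ its twin class in $U$ with respect to $X$, and $t$ the depth of $a(x)$.
Compute $\hh(x,\cdot)$ on $W$ as follows.
\begin{description}
\item[Step 3-1:] If $W\subseteq U_i$, set $\hh(x,u):=t$ for all $u\in W$.
\item[Step 3-2:] Otherwise, obtain $h(x,v)$ for all $v\in W\setminus U_i$, and let $y$ be a maximizer among these $v$.
Obtain $h(u,y)$ for all $u\in W\cap U_i$, and apply~(\ref{eq:row}).
\end{description}
\item[Step 4:] For each new $x$, attach a ray to $T_X$ at $a(x)$, and move each twin $u$ of $x$ to depth $\hh(x,u)$ on that ray.
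Keep only the subtree spanned by $o$ and the leaves in $X'$, and move each location up to its deepest remaining ancestor.
Set $X:=X'$.
\end{description}

\begin{thm}\label{thm:Z}
The algorithm minimizes a Z-free function with at most $(r-1)(n-r/2)$ queries, in $O(nr+r^2\log r)$ time.
\end{thm}

\paragraph{Functions with the JWP.}
Cooper--\v{Z}ivn\'y~\cite{CZ11} remove all Z-configurations before optimizing.
We modify the instance only around an element that has just entered the solution.
For $r=2$ we simply read all $\sigma=d_1d_2$ costs.
For $r\ge3$ we insert the following step between Steps~2 and~3.

\begin{description}
\item[Step M:] For each new $x$, with $U_i,W,t$ as in Step~3 and $W\not\subseteq U_i$, do the following.
\begin{description}
\item[Step M-1:] Query $h(x,v)$ for all $v\in W\setminus U_i$, and let $U_j$ contain a maximizer.
Let $\tau$ be the largest of $t$ and the costs $h(x,w)$ with $w\in W\setminus(U_i\cup U_j)$.
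Put $Q:=\{v\in W\cap U_j\mid h(x,v)>\tau\}$.
If $Q=\emptyset$, go to the next $x$.
\item[Step M-2:] Choose $b\in Q$ of least unary cost, and compute $P:=\{u\in W\cap U_i\mid h(u,b)>\tau\}$.
\item[Step M-3:] If $|P|+|Q|\ge3$, perform a {\it merge}.
That is, find $(u^*,v^*)\in P\times Q$ attaining $\gamma:=\min_{(u,v)\in P\times Q}\{c(u)+c(v)+h(u,v)\}$, delete $P-x$ and $Q-b$ from the instance, and reset $h(x,b):=\gamma-c(x)-c(b)$.
\end{description}
\end{description}
All later steps refer to the modified instance, whose parts may have size one.
At the end, we go through the merges in reverse order and replace $\{x,b\}$ by $\{u^*,v^*\}$ whenever the solution contains both $x$ and $b$.

\begin{thm}\label{thm:JWP}
The extended algorithm minimizes a function with the JWP with $O(nr+\sigma)$ queries, in $O(nr+\sigma+r^2\log r)$ time.
\end{thm}

The proofs of Theorems~\ref{thm:Z} and~\ref{thm:JWP} are in Section~\ref{sec:proofs}.

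\begin{remark}\upshape
By Theorem~\ref{thm:lower}, both query bounds are optimal up to constant factors for all domain sizes.
Both running times are optimal when $n=\Omega(r\log r)$.
For smaller $n$, a gap of a factor $O(\log r)$ in time remains.
The algorithms do not check that the input has the promised property.
\end{remark}

\section{Proofs}\label{sec:proofs}
We prove Theorem~\ref{thm:lower}, Lemmas~\ref{lem:row} and~\ref{lem:twin}, and Theorems~\ref{thm:Z} and~\ref{thm:JWP}, in this order.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
The randomized bounds use a standard observation.
Let $(f_0,f_1)$ be a random pair of valid inputs that never have a common correct output.
Then the runs of a correct algorithm on $f_0$ and $f_1$, with the same random bits, differ with probability at least $1/3$.
Let $q$ denote the worst-case number of queries of the algorithm.
Put $X^*:=\{(i,1)\mid i\in[r]\}$, and let $c^*$ be $0$ on $X^*$ and $1$ elsewhere.

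(i).
Put $k:=r-1$.
Give color $i$ to $(i,1)$ for $i<r$, and color $i-1$ to $(i,2)$ for $i>1$.
Call these $2r-2$ elements {\it anchors}, and call the other $m:=n-2r+2$ elements {\it free}.
A coloring of the free elements by $\{0,1,\dots,k\}$ defines an instance as follows.
Anchors have unary cost $0$, and free elements have unary cost $1$.
A pair costs $2$ if its colors agree and $0$ otherwise.
This rule also gives a completion, so the instance is Z-free.

For each $i$, the anchors $(j,1)$ with $j<i$ and $(j,2)$ with $j>i$ have distinct colors in $[k]$.
Suppose that color $0$ is unused.
Then every transversal repeats a color, the minimum is $2$, and every minimizer consists of anchors.
If color $0$ is used, then the minimum is $1$, and no minimizer consists of anchors.
Thus the two kinds of instances have no common minimizer.

For the deterministic bound we follow~\cite{LM}.
Call a coloring {\it admissible} if it avoids color $0$ and separates every pair answered $0$ so far.
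The adversary answers $0$ if some admissible coloring separates the queried pair, and $2$ otherwise.
An admissible coloring always exists, and each one is consistent with all the answers.

When the algorithm stops, each free element is joined to an anchor by a path of pairs answered $2$.
Otherwise we could recolor its component in the graph of these pairs by $0$, and obtain a consistent instance of the other kind.
Hence at least $m$ pairs were answered $2$, and the admissible coloring is unique.
Let $m_\alpha$ be the number of free elements of color $\alpha$.
For distinct $\alpha,\beta\in[k]$, consider the graph of pairs answered $0$ on the elements of these two colors.
Each component contains an anchor, since otherwise the two colors could be exchanged on it.
So this graph has at least $m_\alpha+m_\beta$ edges.
Summing over $\{\alpha,\beta\}$, at least $(k-1)m$ pairs were answered $0$.
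Therefore $q\ge km$.

For the randomized bound, let $f_0$ color the free elements independently and uniformly from $[k]$.
Let $f_1$ arise by recoloring one uniformly random free element by $0$.
Say that an element is {\it hit} if it occurs in a query answered $2$ in the run on $f_0$.
The two runs coincide unless the recolored element is hit.

Fix the random bits.
Suppose that the next query contains a free element $u$ that has not been hit and has occurred in fewer than $k/2$ queries.
Conditioned on the previous answers and on the colors of all other elements, the color of $u$ is uniform on more than $k/2$ colors.
So this query hits $u$ with probability at most $2/k$.
The expected number of elements first hit in this way is thus at most $4q/k$.
Also, at most $4q/k$ elements occur in $k/2$ or more queries.
Hence $8q/(km)\ge1/3$, that is, $24q\ge km$.

We need one more pair of inputs when $m$ is small.
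Let $f_0$ have costs $c^*$ and $h=0$, and let $f_1$ raise the cost of a uniformly random pair in $X^*$ to $2$.
Both are Z-free.
The set $X^*$ is the unique minimizer of $f_0$ and does not minimize $f_1$.
Hence $q\ge\binom r2/3$, that is, $12q\ge2kr$.
Adding the two inequalities gives $36q\ge k(m+2r)\ge kn$.

(ii).
The first bound follows from~(i).
For the second, let $f_0$ have unary costs $c^*$, cost $3$ on all pairs in $U_{2j-1}\times U_{2j}$ for $j\le r/2$, and cost $0$ on all other pairs.
Its unique minimizer is $X^*$.
Let $f_1$ lower to $0$ a uniformly random pair of cost $3$ not contained in $X^*$.
Then $X^*$ does not minimize $f_1$.
Both functions have the JWP, since each triangle has at most one nonzero cost.
Since $d_{2j}d_{2j+1}\le d_{2j-1}d_{2j}$, the number of choices for $f_1$ is
\begin{align*}
\sum_{j\le r/2}(d_{2j-1}d_{2j}-1)\ge\frac34\sum_{j\le r/2}d_{2j-1}d_{2j}\ge\frac38\sigma.
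\end{align*}
Hence $q\ge\sigma/8$.

(iii).
Choose a defined pair $\{u,v\}$ uniformly, with $u\in U_i$, $v\in U_j$, and $i<j$.
Then choose $v'\in U_j-v$ uniformly, so that $\{u,v'\}$ is also uniform.
Let $f_0$ have cost $1$ on $\{u,v\}$, and let $f_1$ have cost $1$ on $\{u,v\}$ and $\{u,v'\}$. All other costs are $0$.
Both are Z-free.
A completion must give $\{v,v'\}$ the value $0$ for $f_0$, and a value at least $1$ for $f_1$.
The runs coincide unless the run on $h=0$ queries $\{u,v\}$ or $\{u,v'\}$.
Hence $2q/N\ge1/3$.

(iv).
Let $f_0$ have unary costs $c^*$ and all binary costs equal to $3$. It is Z-free.
Let $f_1$ lower to $0$ a uniformly random defined pair $\{u,v\}\not\subseteq X^*$.
As in~(ii), there is no common minimizer.
Writing $\mathbf 1[\cdot]$ for an indicator, every transversal $X$ satisfies
\begin{align*}
f_1(X)=\sum_{w\in X}c^*(w)+3\left(\binom r2-1\right)+3\cdot\mathbf 1[u\notin X]+3\cdot\mathbf 1[u\in X,\ v\notin X].
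\end{align*}
The first three terms can be expressed by nonnegative unary costs.
If $v\in U_j$, the last term is expressed by cost $3$ on the defined pairs within $U_j-v+u$ and cost $0$ elsewhere, which is Z-free.
Thus $f_1$ is quadratic M$_2$-representable.
Since $N\ge4\binom r2$, we obtain $q\ge(N-\binom r2)/3\ge N/4$.
\qed

\paragraph{Proof of Lemma~\ref{lem:row}.}
Let $\rho(u)$ be the right-hand side of~(\ref{eq:row}).
We claim that, for every defined pair $\{u,v\}$, the least of $\rho(u),\rho(v),h(u,v)$ occurs at least twice.
If $u,v\notin U_i$, this is the JWP.
So let $u\in U_i$ and $v\notin U_i$, and consider the four numbers
\begin{align*}
h(u,y),\quad h(x,y),\quad h(x,v),\quad h(u,v).
\end{align*}
Their minimum occurs at least twice.
This is trivial if $u=x$ or $v=y$.
Otherwise, it follows from the regularity of $x$ if $v$ and $y$ lie in the same part.
If they lie in different parts, the JWP for $\{u,v,y\}$ and $\{x,v,y\}$ shows that each number is at least the minimum of the other three.
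Now $\rho(u)$ is the smaller of the first two numbers, and $\rho(v)$ is the third.
If both of the first two attain the minimum, then so does the third, because $h(x,v)\le h(x,y)$.
The claim follows.

The one-edge and two-edge walks in~(\ref{eq:row}) show $\hh(x,\cdot)\ge\rho$.
Conversely, let $x,v_1,\dots,v_l$ be a walk.
We have $\rho(v_1)=h(x,v_1)$, and the claim gives $\rho(v_{j+1})\ge\min\{\rho(v_j),h(v_j,v_{j+1})\}$.
So $\rho(v_l)$ is at least the least cost on the walk.
This proves~(\ref{eq:row}), and the last assertion follows from the claim.
\qed

\paragraph{Proof of Lemma~\ref{lem:twin}.}
The case $X=\emptyset$ is immediate, so let $X\ne\emptyset$.

(a).
Let $x'\in X$ maximize $\hh(x',u)$.
The first assertion is clear for $x=x'$.
For $x\ne x'$, the depth in question is $\min\{\hh(x',u),\hh(x,x')\}$.
This equals $\hh(x,u)$ by~(\ref{eq:ultra}) and $\hh(x,u)\le\hh(x',u)$.
Consequently, $a(u)$ and the vector $(\hh(x,u))_{x\in X}$ determine each other.
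Also, $(x,t)$ is an ancestor of both $a(u)$ and $a(v)$ exactly when $t\le\min\{\hh(x,u),\hh(x,v)\}$.
This gives the other assertions.

(b).
Depths of deepest common ancestors are nonnegative and satisfy~(\ref{eq:JWP}). Hence Theorem~\ref{thm:IMZ} applies.

(c).
The inequalities follow from~(\ref{eq:ultra}) and Lemma~\ref{lem:row}.
If $\hh(x,u)\ne\hh(x,v)$ for some $x\in X$, then~(\ref{eq:ultra}) gives $\hh(u,v)=\min\{\hh(x,u),\hh(x,v)\}\le h_X(u,v)$.
If $u\in X$, the same formula holds with $x=u$.
\qed

\paragraph{Proof of Theorem~\ref{thm:Z}.}
We maintain the following invariant at the start of phase $k$.
\begin{itemize}
\item[(I)] The elements $x_1,\dots,x_k$ are regular, the stored tree and locations are those of $X$, and $X$ minimizes $g_X-\lambda$ over the subsets of $U_{\le k}$.
\end{itemize}
The next two lemmas assume only the JWP and the regularity of the elements of $X$.

Place each $x\in X$ at its leaf and each $u\notin X$ at $a(u)$.
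Let $\nu_Y(z)$ count the elements of $Y$ placed at or below $z$, so that $\nu_X=\nu$.
By Lemma~\ref{lem:twin}(a) and~(c), the common ancestors of the places of distinct $u,v$ form a segment of length $h_X(u,v)$. Therefore
\begin{align}\label{eq:load}
g_X(Y)=\sum_{u\in Y}c(u)+\int_{T_X}\binom{\nu_Y(z)}2\,dz,
\end{align}
where the integral is with respect to length.

\begin{lem}\label{lem:pot}
The set $X$ minimizes $g_X-\lambda$ over the subsets of $U_{\le k+1}$ if and only if some feasible potential satisfies~{\rm(\ref{eq:p1})}.
In this case, {\rm(\ref{eq:p1})} and {\rm(\ref{eq:p2})} define a feasible potential.
\end{lem}
\begin{proof}
For $u\notin X$ and $x\in X$, equation~(\ref{eq:load}) gives
\begin{align*}
g_X(X+u)-g_X(X)&=c(u)+\delta(a(u),o),\\
g_X(X-x)-g_X(X)&=-c(x)+\delta(o,x),\\
g_X(X+u-x)-g_X(X)&=c(u)-c(x)+\delta(a(u),x).
\end{align*}
By Theorem~\ref{thm:local} and~(\ref{eq:p1}), $X$ is thus a minimizer if and only if, for all $z\in X\cup\{o\}$, $i\in[k+1]$, and $u\in U_i\setminus X$,
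\begin{align}\label{eq:opt}
p(o)\le\delta(o,z)+p(z),\qquad p(x_i)\le c(u)-c(x_i)+\delta(a(u),z)+p(z).
\end{align}
Each inequality has the form $p(v)\le L+p(z)$, where $L$ is the length of a $v$-$z$ walk in $G_X$.
So a feasible potential satisfies~(\ref{eq:opt}).

Conversely, assume~(\ref{eq:opt}) and define $p$ by~(\ref{eq:p2}) on the other nodes.
By the first inequality, the formula in~(\ref{eq:p2}) also holds for $v=o$.
The cost $\delta$ satisfies the triangle inequality, because traversing a segment once in each direction has nonnegative cost.
If the head $w$ of an arc lies in $X\cup\{o\}$, feasibility of the arc is an instance of~(\ref{eq:p2}) or~(\ref{eq:opt}).
Otherwise, write $p(w)=\delta(w,z)+p(z)$ with $z\in X\cup\{o\}$, and apply the triangle inequality and the same formulas.
\end{proof}

\begin{lem}\label{lem:aug}
Assume {\rm(I)}. After Step~2, $X'$ consists of one element of each of $U_1,\dots,U_{k+1}$, and the following hold for the updated $\lambda$.
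\begin{itemize}
\item[{\rm(a)}] No two new elements are twins. Consequently, $h_X=h=\hh$ on all pairs of distinct elements of $X'$.
\item[{\rm(b)}] The set $X'$ minimizes $g_X-\lambda$ over the subsets of $U_{\le k+1}$.
\item[{\rm(c)}] Each new element $x\in U_i$ has the least unary cost among its twins in $U_i\setminus X$.
\end{itemize}
\end{lem}
\begin{proof}
The coefficients of $g_X$ are nonnegative.
So, with $\lambda_{k+1}=0$, the set $X$ is a minimizer over the subsets of $U_{\le k+1}$ as well.
By Lemma~\ref{lem:pot}, the initial potential is feasible, and $G_X$ has no negative cycle.
An $s$-$o$ path exists since $U_{k+1}\ne\emptyset$.
The path $\Pi$ is simple, and each arc leaving $x_i$ has its label in $U_i\setminus X$.
This gives the first assertion.

(a).
Suppose that arcs $(x_i,w)$ and $(x_j,w')$ occur on $\Pi$ in this order, and that their labels $u,u'$ are twins.
Since $a(u)=a(u')$, there are also an arc $(x_i,w')$ labeled $u$ and an arc $(x_j,w)$ labeled $u'$, of the same total length as the first two.
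The arc $(x_j,w)$ and the part of $\Pi$ from $w$ to $x_j$ form a cycle, whose length is nonnegative.
Thus shortcutting $\Pi$ by $(x_i,w')$ does not increase its length.
It decreases the number of arcs, a contradiction.
The consequence follows from Lemma~\ref{lem:twin}(c).

(b).
The usual triangle inequalities for distances show that the updated potential is feasible.
It satisfies $p(o)=0$ and $\lambda_{k+1}=p(s)=\ell(\Pi)$.
By Lemma~\ref{lem:pot}, $X$ still minimizes $g_X-\lambda$.
Since $\lambda(X')=\lambda(X)+\ell(\Pi)$, it suffices to show
\begin{align}\label{eq:aug}
g_X(X')-g_X(X)\le\ell(\Pi).
\end{align}
Each arc represents a move in $T_X$, which starts at $a(u)$ if the arc is labeled $u$.
The moves of $\Pi$ form walks in $T_X$, one from the location of each new element.
The last walk ends at $o$, and the others end at the removed leaves.
Let $z$ be a point that is neither a node nor a location.
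Then $\nu_{X'}(z)-\nu(z)$ is the number of upward crossings of $z$ minus the number of downward crossings.
An arc crossing $z$ upward has as its head the upper end of the edge containing $z$.
An arc crossing $z$ downward has the lower end as its head.
As $\Pi$ is simple, there is at most one crossing in each direction.

If there is at most one crossing in total, the integrand in~(\ref{eq:load}) changes by $\nu(z)$, $-(\nu(z)-1)$, or $0$, which is exactly the cost charged by $\Pi$ at $z$.
If there are two, the integrand is unchanged and $\Pi$ charges $1$.
The unary costs on the two sides of~(\ref{eq:aug}) agree.
Integration gives~(\ref{eq:aug}).

(c).
Replacing $x$ in $X'$ by a twin $u\in U_i\setminus X$ changes $g_X-\lambda$ by $c(u)-c(x)$. Now apply~(b).
\end{proof}

We now prove the theorem. In a Z-free instance every element is regular, and (I) is trivial for $k=0$.

(Correctness of Steps 3 and 4).
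Let $x,U_i,W,t$ be as in Step~3, and let $v\notin U_i$.
By Lemma~\ref{lem:twin}, we have $h(x,v)\ge t$ if $v\in W$, and $h(x,v)=h_X(x,v)\le t$ otherwise.
In Step~3-1, all edges at $x$ therefore cost at most $t$, and $t=h_X(x,u)\le\hh(x,u)\le t$ for $u\in W$.
In Step~3-2, $y$ maximizes $h(x,\cdot)$ over all of $U\setminus U_i$, so Lemma~\ref{lem:row} applies.

We have $\hh(x,v)=h_X(x,v)$ when $v$ is in $X$ or is another new element.
Hence attaching the rays produces $T_{X\cup X'}$.
If $u$ is not a twin of $x$, then $\hh(x,u)=h_X(x,u)$ is at most the depth of $a(u)$.
So only the twins of new elements change location, and they do so as in Step~4.
By Lemma~\ref{lem:twin}(a), the final pruning gives $T_{X'}$ and its locations.

(Optimality).
For $x\in X'$ and $u\ne x$, we have $h_{X'}(x,u)=\hh(x,u)\ge h_X(x,u)$, with equality if $u\in X'$.
Hence $g_{X'}(X')=g_X(X')$, and $g_{X'}(Y)\ge g_X(Y)$ whenever $|Y\setminus X'|\le1$.
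By Lemma~\ref{lem:aug}(b) and Theorem~\ref{thm:local}, $X'$ minimizes $g_{X'}-\lambda$ over the subsets of $U_{\le k+1}$.
This restores~(I).
In the last phase, $\lambda$ is constant on transversals.
Lemmas~\ref{lem:aug} and~\ref{lem:twin}(c) then give
\begin{align*}
f(X')=g_X(X')\le g_X(Y)\le f(Y)\qquad\text{for every transversal $Y$}.
\end{align*}

(Queries).
Only Step~3-2 makes queries, at most one for each element of $W$.
No query is needed for $x$ itself, as $h(x,y)$ has been obtained.
None is needed for $v\in(W\cap X')-x$ either, as then $v\in X$ and $h(x,v)=t$.
By Lemma~\ref{lem:aug}(a), the classes $W$ in one phase are disjoint.
So phase $k\le r-2$ makes at most $n-k-1$ queries, and the last phase makes none.
The total is at most $(r-1)(n-r/2)$.

(Time).
The graph $G_X$ has $O(r)$ nodes and $O(n)$ arcs, and is built in $O(n)$ time.
One upward and one downward pass over $T_X$ evaluate~(\ref{eq:p2}).
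Dijkstra's algorithm with Fibonacci heaps~\cite{FT}, applied to the lexicographically ordered pairs (reduced length, number of arcs), takes $O(n+r\log r)$ time.
The arcs of $\Pi$ have distinct heads, so each node or open edge of $T_X$ contains the locations of at most two new elements.
Hence one scan of $U$ finds all the classes $W$.
Step~4, including the suppression of nodes that no longer branch, takes a constant number of traversals of the tree and scans of $U$.
Each phase therefore takes $O(n+r\log r)$ time.
\qed

\paragraph{Proof of Theorem~\ref{thm:JWP}.}
Let $r\ge3$.
A {\it witness} for a defined pair $\{u,v\}$ is an element $w$ of a third part with $h(u,w)\ge h(u,v)$.
By the JWP, this is equivalent to $h(v,w)\ge h(u,v)$.
Call a defined pair {\it private} if it has no witness.
Below, {\it components} and {\it neighbors} refer to the graph of private pairs.
An element is {\it settled} if its component has at most two elements.

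\begin{lem}\label{lem:comp}
Every settled element is regular.
Every component $K$ with $|K|\ge2$ meets exactly two parts $U_i,U_j$.
The number $\theta:=\max\{h(u,w)\mid w\notin U_i\cup U_j\}$ is the same for all $u\in K$, and the following hold.
\begin{itemize}
\item[{\rm(a)}] A defined pair in $U_i\cup U_j$ that meets $K$ is private if and only if its cost exceeds $\theta$.
Every defined pair within $K$ costs at least $\theta$.
\item[{\rm(b)}] For $z\notin K$, all defined costs $h(z,u)$ with $u\in K$ are equal, and are at most $\theta$.
\end{itemize}
\end{lem}
\begin{proof}
Consider a Z-configuration with least cost $\mu$.
Its other three pairs form a path through its four elements.
Suppose that $h(w,u)>\mu$ for some $w$ in a third part and some $u$ on the path.
The JWP propagates this inequality along the path, and then shows that the pair of ends costs more than $\mu$, a contradiction.
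So the three pairs are private, and the four elements are not settled.

An element $u$ cannot have neighbors $v,v'$ in different parts, since this would give $h(u,v)>h(u,v')>h(u,v)$.
Thus $K$ meets exactly two parts.
If $\{u,v\}$ is private and $w$ lies in a third part, the JWP gives $h(u,w)=h(v,w)$.
Hence $h(\cdot,w)$ is constant on $K$ for $w\notin U_i\cup U_j$.
This proves that $\theta$ is independent of $u$, the first statement of~(a), and~(b) for $z\notin U_i\cup U_j$.

Let $w^*$ attain $\theta$.
The JWP for $u,v\in K$ and $w^*$ gives the second statement of~(a).
Finally, let $z\in(U_i\cup U_j)\setminus K$, and let $u\in K$ lie in the other part.
By~(a), we have $h(z,u)\le\theta=h(u,w^*)$.
The JWP then gives $h(z,u)=\min\{\theta,h(z,w^*)\}$, which is independent of $u$.
\end{proof}

\begin{lem}\label{lem:merge}
Let $K\subseteq U_i\cup U_j$ be a component with $|K|\ge3$, and let $x$ have the least unary cost in $K\cap U_i$.
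Let $Q$ be the set of neighbors of $x$, let $b$ have the least unary cost in $Q$, and let $P$ be the set of neighbors of $b$.
Then the merge in Step~M-3 has the following properties.
\begin{itemize}
\item[{\rm(a)}] It preserves nonnegativity, the JWP, and the minimum value. Undoing it turns a minimizer into a minimizer.
\item[{\rm(b)}] Afterward, $x$ and $b$ are settled.
\item[{\rm(c)}] Every previously settled element $z$ survives and stays settled, and $\hh(z,u)$ is unchanged for every surviving $u$.
\end{itemize}
\end{lem}
\begin{proof}
(a).
For $(u,v)\in P\times Q$, we have $c(u)\ge c(x)$, $c(v)\ge c(b)$, and $h(u,v)\ge\theta$.
So the new cost $h(x,b)$ is at least $\theta$.
Every $w$ in a third part has $h(x,w)=h(b,w)\le\theta$, and the JWP is preserved.
By Lemma~\ref{lem:comp}(b), undoing the merge maps each transversal of the new instance to one of equal cost in the old instance.

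Conversely, take an old transversal, containing $u\in U_i$ and $v\in U_j$.
If $u\in P$ and $v\in Q$, replace them by $x$ and $b$.
If $u\in P$ and $v\notin Q$, replace $u$ by $x$.
If $u\notin P$ and $v\in Q$, replace $v$ by $b$.
By Lemma~\ref{lem:comp}(b), the costs involving other parts do not change.
In the first case, the total cost does not increase, by the definition of $\gamma$.
In the second case, we have $c(x)\le c(u)$.
Moreover, $h(x,v)=h(u,v)$ if $v\notin K$, and $h(x,v)=\theta\le h(u,v)$ if $v\in K\setminus Q$.
The third case is symmetric, and in the remaining case the transversal survives with its cost.
This proves~(a).

(b).
We show that no pair becomes private.
Let $\{z,z'\}$ be a surviving pair that had a witness $w$.
It is not $\{x,b\}$, so its cost is unchanged.
If $w\notin K$, then $w$ is still a witness.
If $w\in K$, then one of $z,z'$, say $z$, lies outside $K$, because $K$ meets only two parts.
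By Lemma~\ref{lem:comp}(b) for $z$, the element of $\{x,b\}$ in the part of $w$ is a witness after the merge.
Since $P-x$ and $Q-b$ are deleted, $x$ and $b$ now have no neighbors outside $\{x,b\}$.

(c).
We have $z\notin K$, so $z$ survives, and it stays settled by the proof of~(b).
Thus Lemma~\ref{lem:row} applies to $z$ in both instances.
By Lemma~\ref{lem:comp}(b), a maximizer $y$ of $h(z,\cdot)$ in the old instance can be chosen among the surviving elements.
The costs $h(z,\cdot)$ are unchanged.
A cost $h(u,y)$ changes only if $\{u,y\}=\{x,b\}$, and then both its old and new values are at least $\theta\ge h(z,y)$.
So formula~(\ref{eq:row}) gives the same values in both instances.
\end{proof}

We strengthen (I) by requiring that the elements of $X$ are settled.
Consider a new element $x\in U_i$ at its turn in Step~M, and let $K$ be its current component.

We first note that $\tau$, whenever it is computed, is at least $h(x,w)$ for all $w\notin U_i\cup U_j$.
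Indeed, $h(x,w)\le t$ for $w\notin W$.
Hence $Q$ consists of neighbors of $x$.
If $Q\ne\emptyset$, then $\tau\ge\theta$, and $P$ consists of neighbors of $b$ by Lemma~\ref{lem:comp}(a).
In particular, if $|K|\le2$, then no merge occurs, and $x$ is already settled.

Suppose that $|K|\ge3$. Then $K\cap X=\emptyset$.
A walk from $z\in X$ into $K$ uses an edge of cost at most $\theta$, by Lemma~\ref{lem:comp}(b).
Thus $\hh(z,u)\le\theta$ for $u\in K$, while $\hh(u,v)>\theta$ for $u,v\in K$.
By~(\ref{eq:ultra}), $\hh(z,\cdot)$ is constant on $K$.
Therefore $K\subseteq W$ and $t\le\theta$.
It follows that $x$ is processed in Step~M, that $U_j$ is the other part meeting $K$, and that $\tau=\theta$.
So $Q$ and $P$ are exactly the sets of neighbors of $x$ and $b$.
We have $|P|+|Q|\ge3$, since otherwise $K=\{x,b\}$.
By Lemma~\ref{lem:aug}(c), $x$ has the least unary cost in $K\cap U_i$.
Hence a merge occurs, and Lemma~\ref{lem:merge} applies to it.

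By Lemma~\ref{lem:aug}(a), we have $K\cap X'=\{x\}$, so all of $X'$ survives.
By Lemma~\ref{lem:merge}(c), the tree $T_X$, the locations, and $g_X$ are unchanged on the surviving elements.
Thus the conclusions of Lemma~\ref{lem:aug} remain valid in the new instance.
After Step~M, all elements of $X\cup X'$ are settled, and hence regular.
The proof of Theorem~\ref{thm:Z} uses Z-freeness only for this regularity.
So the invariant is restored, and the last phase finds a minimizer of the final instance.
By Lemma~\ref{lem:merge}(a), undoing the merges gives a minimizer of $f$.

It remains to bound the extra work.
Steps~M-1 and~M-2 take $O(|W|)$ time and queries for each $x$, and thus $O(n)$ per phase.
A merge takes $O(|P||Q|)$ time and queries.
After it, each element of $P\cup Q$ is deleted or is settled for the rest of the run.
So the sets $P\cup Q$ of different merges are disjoint.
In particular, each element lies in at most one modified pair, and modified costs can be looked up in constant time.
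If a merge involves the parts $U_l$ and $U_{l'}$ with $l<l'$, then $|P||Q|\le|(P\cup Q)\cap U_l|\,d_{l+1}$.
Summing over all merges gives
\begin{align*}
\sum|P||Q|\le\sum_{l=1}^{r-1}d_ld_{l+1}=\sigma.
\end{align*}
Together with the bounds for Steps~1--4, this proves the theorem.
\qed

\end{document}
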